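\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\no}[1]{\|#1\|_{o}}
\newcommand{\nn}[1]{\|#1\|_{*}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{Robust Recovery of Sparse Nonnegative Measures from Continuous Mixtures of Positive-Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
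Jaensch and Jung showed that nonnegative least squares recovers almost $n^2$ weights from an $n\times n$ mixture of independent random rank-one matrices. We ask whether this remains true when every random vector is replaced by a random curve, so that the components can lie anywhere on a continuum and arbitrarily close to each other. We show that it does for subgaussian trigonometric curves with $D$ coefficients. Once $n^2\gtrsim s\log(eD/s)$ and $n\gtrsim\log^3(eD)$, a parameter-free semidefinite program recovers all nonnegative measures with $s<D$ atoms, without any separation condition. Equivalently, all positive-semidefinite Toeplitz matrices $\Gamma$ of rank $s$ are recovered from one random compression $\Phi\Gamma\Phi^*$. The error is linear in the noise and in the distance to rank $s$, and the first condition is optimal up to a constant among all linear measurement maps with such a guarantee. The result follows from a theorem for general linear covariance structures, in which $\Phi\Gamma\Phi^*$ does as well as order $n^2$ independent Gaussian measurements.
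\end{abstract}

\section{Introduction}

Convex programs in compressed sensing usually contain a parameter that has to be matched to the noise level \cite{FR}. For nonnegative unknowns this can often be avoided, because the sign constraint already acts as a regularizer \cite{SH,KJ}. The same is true for positive-semidefinite unknowns \cite{KKRT}. This is useful in covariance matching, where the noise depends on the unknown. Jaensch and Jung \cite{JJ} considered the observation $\sum_{i=1}^Nx_ia_ia_i^*+E$ with independent subgaussian vectors $a_i\in\C^n$. They proved that nonnegative least squares (NNLS) recovers all $s$-sparse $x\ge0$ for $s\lesssim n^2/\log^2(N/n^2)$, so the number of components can be much larger than $n$. Related guarantees are in \cite{FJ,FHJC}, and the phase transition has been studied in \cite{CSLY,LMXW}.

These results concern a finite list of vectors, and the guarantees rest on their independence through \cite{ALPT}. In many applications a component also has a continuous parameter, such as a direction or a frequency. The vectors then form a curve $a(t)=\Phi f(t)$, where $\Phi\in\C^{n\times D}$ is random and $f(t)$ is a Fourier vector. Neighboring vectors are almost equal, and the restricted isometry property for the weights fails already at order two. It is therefore natural to ask: \emph{can NNLS still identify almost $n^2$ components, wherever they lie on the curve?}

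The question is equivalent to recovering a low-rank positive-semidefinite Toeplitz matrix $\Gamma$ from $\Phi\Gamma\Phi^*$, and several neighboring cases are known. Without a rank assumption, a random $\Phi$ preserves identifiability when $n^2\gtrsim D$ \cite{RLL}. Atomic norm minimization recovers separated frequencies from about $s\log D$ random projections of the signal \cite{HS}. Rank-$s$ Toeplitz matrices are recovered from $s\cdot\mathrm{polylog}(D)$ independent quadratic measurements \cite{CCG}, and rank-$s$ Hankel matrices from $s\log^2D$ dense Gaussian measurements \cite{CQXY}. In these three results the number of independent random measurement vectors exceeds $s$, whereas our $\Phi$ has only about $\sqrt s$ rows. Nested samplers do achieve exact recovery with $n=O(\sqrt s)$ \cite{QP}, but they extrapolate from the first $O(s)$ lags, and their noise guarantees depend on the gaps between the frequencies. Random sparse rulers were introduced in \cite{LLMM} to remove the gap assumption, and were analyzed there for circulant matrices, that is, on the grid. Two-sided sketches of entrywise sparse matrices are treated in \cite{DSBN}. To our knowledge, no stable and separation-free guarantee off the grid was available for $n\ll s$ and $n^2\ll D$. We prove one at the optimal order of $s$.

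\section{Main Results}

Let $\Ss\neq\{0\}$ be a real subspace of the Hermitian $d\times d$ matrices and let $\Ss_+$ be its cone of positive-semidefinite elements. We observe
\begin{equation}
Y=\A(\Gamma)+E,\qquad \A(\Gamma):=\Phi\Gamma\Phi^*,\qquad\Gamma\in\Ss_+,
\end{equation}
and consider the parameter-free semidefinite program
\begin{equation}\label{eq:nnls}
\Gamma^\sharp\in\arg\min_{Z\in\Ss_+}\nF{\A(Z)-Y}.
\end{equation}
If $\Ss$ consists of the diagonal matrices, this is the NNLS of \cite{JJ}.

\begin{model}\label{mod:phi}
The real and imaginary parts of the entries of $\Phi\in\C^{n\times d}$ are independent and centered, have variance $1/2$, and have subgaussian norm at most $\psi_2$.
\end{model}

Throughout, $c,C,C_1,\dots$ are positive constants that depend only on $\psi_2$, and $c,C$ may change from line to line. We write $\lambda_1(X)\ge\lambda_2(X)\ge\dots$ for the singular values of $X$, padded with zeros. The operator, Frobenius and nuclear norms are $\no{\cdot}$, $\nF{\cdot}$ and $\nn{\cdot}$. We also set
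\[
\|X\|_{(s)}:=\Big(\sum_{j\le s}\lambda_j(X)^2\Big)^{1/2},\qquad
\sigma_s(X)_*:=\sum_{j>s}\lambda_j(X).
\]
The structure $\Ss$ enters through the following numbers.

\begin{defi}
Let $G$ be a standard Gaussian element of the Euclidean space $(\Ss,\nF{\cdot})$ and let $g\in\C^d$ be a standard complex Gaussian vector. Define
\[
w_s:=\E\|G\|_{(s)},\qquad
\beta:=\max\Big\{1,\ \E\no{G},\ \E\sup_{X\in\Ss,\ \nF X\le1}\|Xg\|_2\Big\}.
\]
\end{defi}

The number $w_s$ bounds the Gaussian width of the normalized rank-$s$ matrices in $\Ss$. The usual analysis of dense Gaussian measurements asks for about $w_s^2$ of them. Our first main result says that the $n^2$ dependent entries of $\A(\Gamma)$ do equally well, provided that $\beta$ is small.

\begin{thm}\label{thm:generic}
Let $\Phi$ follow Model \ref{mod:phi} and let $1\le s\le\min\{d,n^2\}$. Assume that
\begin{equation}\label{eq:cond}
n\ge Cw_s\qquad\text{and}\qquad n\ge C\beta^2\big(\beta^4+\log^2(ed)\big).
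\end{equation}
Then, with probability at least $1-Ce^{-cn}$, the following holds for all $\Gamma\in\Ss_+$ and all $E\in\C^{n\times n}$. The program \eqref{eq:nnls} has a solution, and every solution obeys
\begin{align}
\nn{\Gamma^\sharp-\Gamma}&\le4\sigma_s(\Gamma)_*+C(\sqrt s+\sqrt n)\frac{\nF E}{n},\label{eq:nuc}\\
\nF{\Gamma^\sharp-\Gamma}&\le\frac{C\beta^2}{n}\sigma_s(\Gamma)_*+C\Big(1+\frac{\beta^2\sqrt s}{n}\Big)\frac{\nF E}{n}.\label{eq:fro}
\end{align}
\end{thm}

The proof is given in Section \ref{sec:generic}. The first condition in \eqref{eq:cond} alone is not sufficient. If $\Ss$ contains all Hermitian matrices, then $w_1\asymp\sqrt d$, but for every $n<d$ there is a vector $v\neq0$ with $\A(vv^*)=0$.

Our second main result applies Theorem \ref{thm:generic} to continuous mixtures.

\begin{model}\label{mod:curve}
Let $d=ND$ and let $\Phi=(\Phi_1|\dots|\Phi_N)$ follow Model \ref{mod:phi}, with $\Phi_i\in\C^{n\times D}$. For $t\in\T=\R/\mathbb Z$ put
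\[
f(t):=D^{-1/2}(e^{2\pi\ii jt})_{j=0}^{D-1},\qquad a_i(t):=\Phi_if(t).
\]
For a tuple $\mu=(\mu_1,\dots,\mu_N)$ of finite nonnegative measures on $\T$, define
\[
\Gamma_\mu:=\bigoplus_{i=1}^N\int f(t)f(t)^*\,\mathrm d\mu_i(t),\qquad\text{so that}\qquad
\A(\Gamma_\mu)=\sum_{i=1}^N\int a_i(t)a_i(t)^*\,\mathrm d\mu_i(t).
\]
Let $\Ss$ be the space of block-diagonal matrices with $N$ Hermitian Toeplitz blocks of size $D$.
\end{model}

The case $D=1$ is the model of \cite{JJ}, and the case $N=1$ is a single curve. By the Carath\'eodory--Toeplitz theorem \cite{GS}, $\Ss_+$ is exactly the set of all $\Gamma_\mu$. Hence \eqref{eq:nnls} is NNLS over nonnegative measures.

\begin{thm}\label{thm:curve}
Consider Model \ref{mod:curve} with $1\le s\le d$ and assume that
\begin{equation}\label{eq:cond2}
n^2\ge Cs\log(ed/s)\qquad\text{and}\qquad n\ge C\log^3(ed).
\end{equation}
With probability at least $1-Ce^{-cn}$, for all $\mu$ and $E$, every NNLS solution $\mu^\sharp$ for $Y=\A(\Gamma_\mu)+E$ obeys
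\begin{align}
\nn{\Gamma_{\mu^\sharp}-\Gamma_\mu}&\le4\sigma_s(\Gamma_\mu)_*+C(\sqrt s+\sqrt n)\frac{\nF E}{n},\label{eq:nuc2}\\
\nF{\Gamma_{\mu^\sharp}-\Gamma_\mu}&\le\frac{C\log(ed)}{n}\sigma_s(\Gamma_\mu)_*+C\Big(1+\frac{\sqrt s\log(ed)}{n}\Big)\frac{\nF E}{n}.\label{eq:fro2}
\end{align}
In particular, suppose that $E=0$, that $\mu$ has at most $s$ atoms in total and no other mass, and that each $\mu_i$ has fewer than $D$ atoms. Then $\mu^\sharp=\mu$.
\end{thm}

This theorem is proved in Section \ref{sec:toeplitz}. Nothing is assumed about the positions or the sizes of the atoms. For $d\ge n^2$, the first condition in \eqref{eq:cond2} amounts to
\[
s\lesssim n^2/\log(ed/n^2).
\]
Proposition \ref{prop:lower} shows that no choice of $\Phi$ and no decoder can improve this order while keeping \eqref{eq:nuc2}.

For $D=1$, the bound \eqref{eq:nuc2} is the $\ell^1$-estimate of \cite{JJ}, with one logarithm less in the condition on $s$. The bound \eqref{eq:fro2} implies their $\ell^2$-estimate for $s\lesssim n^2/\log^2(ed)$. In two respects we obtain less than \cite{JJ} on the grid: we need $n\gtrsim\log^3(ed)$ instead of $n\gtrsim\log d$, and \eqref{eq:fro2} contains $\log(ed)$ instead of $\log(ed/n^2)$.

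\subsection{Motivating Application}

Consider a uniform linear array with $D$ antennas and only $n\ll D$ receive chains, connected by an analog combining network $\Phi$; see for example \cite{HC}. Independent random phase shifts $(\pm1\pm\ii)/\sqrt2$ satisfy Model \ref{mod:phi}. Uncorrelated paths with directions $t_k$ and powers $x_k$ produce outputs with covariance $\A(\Gamma_\mu)$, where $N=1$ and $\mu=\sum_{k\le s}x_k\delta_{t_k}$. Theorem \ref{thm:curve} shows that about $\sqrt{s\log(eD/s)}$ chains identify $s$ paths, however they cluster, and that one fixed network works for all configurations.

The estimate has the resolution of the full array. Let $F_D(t)=D|\langle f(t),f(0)\rangle|^2$ be the Fej\'er kernel. Since $(F_D*\mu)(t)=Df(t)^*\Gamma_\mu f(t)$ and $D\int ff^*\,\mathrm dt=I$, we have
\[
\|F_D*(\mu^\sharp-\mu)\|_{L^1(\T)}\le\nn{\Gamma_{\mu^\sharp}-\Gamma_\mu}.
\]
If $Y$ is the empirical covariance of $M$ independent circular Gaussian snapshots, then $\E\nF E^2=(\tr\A(\Gamma_\mu))^2/M$ for fixed $\Phi$. Together with \eqref{eq:trace} below, \eqref{eq:nuc2} bounds the expected error by $C\mu(\T)\sqrt{(s+n)/M}$.

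\section{Generic Recovery Guarantee via the Nullspace Property}
\label{sec:generic}

As in \cite{KJ,KKRT,JJ}, we combine a robust nullspace property with a version of the $\mathcal M^+$-criterion. The new work lies in the nullspace property, since there are no independent columns to use. We treat separately the matrices of small effective rank and those with many singular values of comparable size. For the former we use the chaos bound of \cite{KMR}. For the latter we truncate singular values, in the spirit of the small-ball method \cite{KM}.

The functionals $\gamma_1,\gamma_2$ and the concentration inequalities that we need are stated in the Appendix. We assume \eqref{eq:cond} throughout this section.

\subsection{One-Sided Sketches and the $\mathcal M^+$-Criterion}

Let $B_{\mathrm F}$ and $B_*$ be the unit balls of $\Ss$ in the Frobenius and nuclear norms.

\begin{lem}\label{lem:entropy}
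We have
\[
\gamma_2(B_*,\nF\cdot)\le C\beta,\qquad
\gamma_2(B_{\mathrm F},\no\cdot)\le C\beta\log(ed),\qquad
\gamma_1(B_*,\no\cdot)\le C\beta^2\log(ed).
\]
\end{lem}

\begin{proof}
The Gaussian width of $B_*$ is at most $\E\no G\le\beta$, so the first bound follows from \eqref{eq:mm}. The Sudakov and dual Sudakov inequalities give
\[
e_j(B_*,\nF\cdot)\le C\beta2^{-j/2},\qquad e_j(B_{\mathrm F},\no\cdot)\le C\beta2^{-j/2}.
\]
Composing the two coverings yields $e_{j+1}(B_*,\no\cdot)\le C\beta^22^{-j}$. We insert these estimates into \eqref{eq:dudley} for the $O(\log(ed))$ indices with $2^j<d^4$. For the other indices we use $\dim\Ss\le d^2$. A volume argument bounds all the entropy numbers by $C2^{-2^j/d^2}\le C2^{-2^{j/2}}$, so these indices contribute at most a constant.
\end{proof}

\begin{lem}\label{lem:onesided}
Let $\Psi\in\C^{m\times d}$ follow Model \ref{mod:phi} with $m\ge C\beta^2\log^2(ed)$. With probability at least $1-Ce^{-cm}$, all $X\in\Ss$ satisfy
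\begin{gather}
\tfrac12m\nF X^2\le\nF{\Psi X}^2\le2m\nF X^2,\label{eq:iso}\\
\no{\Psi X}\le C\big(\beta\nF X+\sqrt m\no X\big),\label{eq:op}\\
|\tr(\Psi X\Psi^*)-m\tr X|\le\tfrac14m\nn X.\label{eq:trace}
\end{gather}
\end{lem}

\begin{proof}
For \eqref{eq:iso}, apply \eqref{eq:kmr} to $B_{\mathrm F}$ with $u=cm$. By Lemma \ref{lem:entropy} we have $\Delta\le C\beta\log(ed)+\sqrt{cm}$, which is as small a multiple of $\sqrt m$ as we wish.

For \eqref{eq:op}, let $U=\{X\in\Ss:\beta\nF X+\sqrt m\no X\le1\}$ and consider the seminorm $A\mapsto\sup_{X\in U}\no{AX}$. It is bounded by $m^{-1/2}\nF A$. Apply \eqref{eq:chevet} to the set $\{Xv:X\in U,\ \|v\|_2\le1\}$. This shows that the Gaussian mean of the seminorm is at most $C(\E\sup_{X\in U}\|Xg\|_2+1)\le2C$. Now use \eqref{eq:comp} with $u=m$.

For \eqref{eq:trace}, apply \eqref{eq:mixed} to $B_*$ with $u=cm$. The supremum is at most $C(\sqrt m\beta+\beta^2\log(ed)+\sqrt cm+cm)$, which is at most $m/4$.
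\end{proof}

Inequality \eqref{eq:trace} for $\Psi=\Phi$ plays the role of the $\mathcal M^+$-criterion. It shows that the observation controls the trace of the unknown.

\subsection{Matrices of Small Effective Rank}

Put $m=\lfloor n/2\rfloor$. Let $\Psi_1$ consist of the first $m$ rows of $\Phi$ and $\Psi_2$ of the next $m$ rows. These matrices are independent, and
\[
\B(X):=\Psi_1X\Psi_2^*
\]
is a submatrix of $\A(X)$. It is therefore enough to bound $\nF{\B(X)}$ from below.

\begin{lem}\label{lem:small}
With probability at least $1-Ce^{-cm}$, all $X\in\Ss$ satisfy
\begin{equation}\label{eq:small}
m\nF X\le2\nF{\B(X)}+C_1\beta^2\nn X.
\end{equation}
\end{lem}

\begin{proof}
Fix $\Psi_2$ satisfying \eqref{eq:iso} and \eqref{eq:op}. For a small constant $\eta>0$ let
\[
T=\{X\in\Ss:\nF X=1,\ \nn X\le\eta m/\beta^2\},\qquad \Z=\{X\Psi_2^*:X\in T\}.
\]
By \eqref{eq:iso}, every $Z\in\Z$ has $m/2\le\nF Z^2\le2m$. By \eqref{eq:op}, applied to differences, and by Lemma \ref{lem:entropy},
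\[
\gamma_2(\Z,\no\cdot)\le C\big(\beta\gamma_2(T,\nF\cdot)+\sqrt m\,\gamma_2(T,\no\cdot)\big)
\le C\big(\eta m+\sqrt m\beta\log(ed)\big).
\]
The right side is at most $2C\eta m$ if the constant in \eqref{eq:cond} is large enough. Apply \eqref{eq:kmr} to $\Psi_1$ and $\Z$ with $u=\eta^2m$. Then $\Delta\le C\eta m$, and we obtain
\[
\nF{\B(X)}^2\ge m^2/2-C\eta m^2\ge m^2/4\qquad\text{for all }X\in T.
\]
By homogeneity, \eqref{eq:small} holds whenever $\nn X\le\eta m\nF X/\beta^2$. For all other $X$ it holds trivially with $C_1=1/\eta$.
\end{proof}

\subsection{Matrices with Many Large Singular Values}

Lemma \ref{lem:small} only reaches ranks of order $n^2/\beta^4$. The next lemma avoids this loss. Its complexity condition involves only the Frobenius norm.

\begin{lem}\label{lem:bulk}
For every $\alpha\in(0,1]$ there is $\kappa=\kappa(\alpha,\psi_2)\in(0,1)$ with the following property. Let $\Psi\in\C^{m\times d}$ follow Model \ref{mod:phi} with $m\ge1/\kappa$. Let $\Z\subset\C^{d\times p}$ satisfy $\gamma_2(\Z,\nF\cdot)\le\kappa m^{3/2}$ and
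\[
\no Z\le1,\qquad\alpha m\le\nF Z^2\le m\qquad\text{for all }Z\in\Z.
\]
Then, with probability at least $1-Ce^{-\kappa m^2}$, each $\Psi Z$ with $Z\in\Z$ has at least $\kappa m$ singular values of size at least $\kappa\sqrt m$.
\end{lem}

\begin{proof}
We first consider a fixed $Z\in\Z$. The Hanson--Wright inequality gives $\nF{\Psi Z}^2\ge\alpha m^2/2$ with probability at least $1-2e^{-c\alpha m^2}$.

For an integer $k\ge1$, the seminorm $A\mapsto\|AZ\|_{(k)}$ is bounded by $\nF A$. By \eqref{eq:chevet}, its Gaussian mean is at most $C\sqrt k(\nF Z+\sqrt m\no Z)\le C\sqrt{mk}$. Hence \eqref{eq:comp} gives $\|\Psi Z\|_{(k)}\le C_2\sqrt{mk}$ with probability at least $1-2e^{-mk}$.

Take $k=\lfloor\alpha m/(4C_2^2)\rfloor$, which is at least one if $\kappa$ is small. On the two events above, $\lambda_{k+1}(\Psi Z)\le C_2\sqrt m$ and $\sum_{j>k}\lambda_j(\Psi Z)^2\ge\alpha m^2/4$. Consequently
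\begin{equation}\label{eq:point}
\sigma_k(\Psi Z)_*\ge\frac{\alpha m^{3/2}}{4C_2}
\end{equation}
with probability at least $1-4e^{-bm^2}$, where $b=b(\alpha,\psi_2)>0$.

Next let $W\in\C^{d\times p}$ be any fixed matrix. The seminorm $A\mapsto\nn{AW}$ is bounded by $\nF W\nF A$. Since $\nn{AW}\le\sqrt m\nF{AW}$, its Gaussian mean is at most $m\nF W$. Thus \eqref{eq:comp} gives
\begin{equation}\label{eq:incr}
\nn{\Psi W}\le C(m+\sqrt u)\nF W
\end{equation}
with probability at least $1-2e^{-u}$.

Choose subsets $\Z_j\subset\Z$ with $|\Z_j|\le2^{2^j}$ and maps $\pi_j:\Z\to\Z_j$ such that
\[
\sup_{Z\in\Z}\sum_j2^{j/2}\nF{Z-\pi_jZ}\le2\kappa m^{3/2}.
\]
Choose $j_0$ with $bm^2/4<2^{j_0}\le bm^2/2$. We require \eqref{eq:point} for all points of $\Z_{j_0}$. For each $j>j_0$ we also require \eqref{eq:incr}, with $u=2^{j+2}$, for the at most $2^{2^{j+1}}$ increments $\pi_jZ-\pi_{j-1}Z$. A union bound shows that all this holds with probability at least $1-Ce^{-bm^2/4}$. Since $m\le2b^{-1/2}2^{j/2}$ for $j>j_0$, summing the increments gives
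\[
\nn{\Psi(Z-\pi_{j_0}Z)}\le C(1+b^{-1/2})\kappa m^{3/2}\qquad\text{for all }Z\in\Z.
\]
The function $\sigma_k(\cdot)_*$ is the nuclear-norm distance to the matrices of rank at most $k$, so it is $1$-Lipschitz in that norm. For small $\kappa$ we conclude that $\sigma_k(\Psi Z)_*\ge\alpha m^{3/2}/(8C_2)$ on all of $\Z$. As $\Psi Z$ has at most $m$ nonzero singular values, $\lambda_{k+1}(\Psi Z)\ge\alpha\sqrt m/(8C_2)$. Finally, $k+1\ge\alpha m/(4C_2^2)$.
\end{proof}

We will apply this lemma once on each side of $X$. Let $h(Z)$ be the matrix obtained from $Z$ by replacing each singular value $\lambda$ by $\min\{\lambda,1\}$. We use two properties of this truncation.

\begin{itemize}
\item The map $h$ is the Euclidean projection onto the unit ball of the operator norm. It is therefore $1$-Lipschitz in the Frobenius norm.
\item We have $h(Z)=ZP$ for some contraction $P$. Hence $\lambda_j(\Psi h(Z))\le\lambda_j(\Psi Z)$ for all $j$ and all $\Psi$.
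\end{itemize}

\begin{lem}\label{lem:twosided}
There is a constant $c_0>0$ with the following property. Let $T\subset\Ss$ satisfy $\E\sup_{X\in T}|\langle G,X\rangle|\le c_0m$, and assume that $\nF{h(\sqrt mX)}^2=m$ for all $X\in T$. Then, with probability at least $1-Ce^{-cm}$, we have $\nF{\B(X)}\ge c_0m$ for all $X\in T$.
\end{lem}

\begin{proof}
By \eqref{eq:mm}, $\gamma_2(T,\nF\cdot)\le Cc_0m$. The set $\{h(\sqrt mX):X\in T\}$ is a $\sqrt m$-Lipschitz image of $T$. For small $c_0$ it therefore satisfies the assumptions of Lemma \ref{lem:bulk} with $\alpha=1$. Write $\kappa_1=\kappa(1,\psi_2)$. We conclude that, with high probability, each $\Psi_2X$ with $X\in T$ has at least $\kappa_1m$ singular values of size at least $\kappa_1$.

Fix $\Psi_2$ with this property and with \eqref{eq:iso}, and set
\[
\Z=\{h(X\Psi_2^*/\kappa_1):X\in T\}\subset\C^{d\times m}.
\]
Each $Z\in\Z$ has $\no Z\le1$ and $\kappa_1m\le\nF Z^2\le m$. By \eqref{eq:iso}, the set $\Z$ is a $(\sqrt{2m}/\kappa_1)$-Lipschitz image of $T$. For small $c_0$ we can thus apply Lemma \ref{lem:bulk} to $\Psi_1$ and $\Z$, with $\alpha=\kappa_1$ and $\kappa_2=\kappa(\kappa_1,\psi_2)$. It follows that $\B(X)/\kappa_1$ has at least $\kappa_2m$ singular values of size at least $\kappa_2\sqrt m$. Hence $\nF{\B(X)}\ge\kappa_1\kappa_2^{3/2}m$.
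\end{proof}

\subsection{The Nullspace Property}

\begin{thm}\label{thm:nsp}
Under the assumptions of Theorem \ref{thm:generic}, with probability at least $1-Ce^{-cn}$, all $X\in\Ss$ satisfy \eqref{eq:small} and
\begin{equation}\label{eq:nsp}
\sum_{j\le s}\lambda_j(X)\le\frac18\nn X+\frac{C\sqrt s}{n}\nF{\A(X)}.
\end{equation}
\end{thm}

\begin{proof}
If $X$ has rank at least $m$, let $\theta(X)$ be the largest $\theta>0$ with
\[
\nF{h(X/\theta)}^2=\sum_j\min\{\lambda_j(X)^2/\theta^2,1\}=m.
\]
Such a number exists by continuity. If the rank is less than $m$, put $\theta(X)=0$. The function $\theta(\cdot)$ is positively homogeneous. In both cases $\lambda_{m+1}(X)\le\theta(X)$, and therefore
\begin{equation}\label{eq:tail}
\sum_{j>m}\lambda_j(X)^2\le m\theta(X)^2.
\end{equation}

We work on the event \eqref{eq:small}. Let
\[
T_0=\{X\in\Ss:\theta(X)=m^{-1/2},\ \nn X\le16\sqrt s\},\qquad\rho=(48C_1+1)\beta^2.
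\]
We claim that $\nF{\B(X)}\ge cm$ on $T_0$ with high probability.

If $X\in T_0$ and $\nF X>\rho$, then \eqref{eq:small} and $\sqrt s\le n\le3m$ give $2\nF{\B(X)}\ge m\rho-48C_1\beta^2m\ge m$.

It remains to consider $T=\{X\in T_0:\nF X\le\rho\}$. For $X\in T$ we use von Neumann's trace inequality and split the sum into the ranges $j\le m$, $m<j\le s$ and $j>\max\{m,s\}$. By \eqref{eq:tail} and $\lambda_s(G)\le\|G\|_{(s)}/\sqrt s$,
\[
|\langle G,X\rangle|\le\sum_j\lambda_j(G)\lambda_j(X)\le\sqrt m\rho\no G+\|G\|_{(s)}+16\|G\|_{(s)}.
\]
Thus $\E\sup_{X\in T}|\langle G,X\rangle|\le C\sqrt m\beta^3+17w_s$, which is at most $c_0m$ by \eqref{eq:cond}. Lemma \ref{lem:twosided} now proves the claim.

By homogeneity, every $X\in\Ss$ satisfies $\nn X\ge16\sqrt{sm}\,\theta(X)$ or $\nF{\B(X)}\ge cm^{3/2}\theta(X)$. In either case
\begin{equation}\label{eq:theta}
\sqrt{sm}\,\theta(X)\le\frac1{16}\nn X+\frac{C\sqrt s}{m}\nF{\B(X)}.
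\end{equation}
From \eqref{eq:small} and $m\ge C\beta^4$ we also get
\begin{equation}\label{eq:head}
\sqrt{\min\{s,m\}}\,\nF X\le\frac1{16}\nn X+\frac{2\sqrt s}{m}\nF{\B(X)}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:tail}, the sum $\sum_{j\le s}\lambda_j(X)$ is at most the sum of the left sides of \eqref{eq:theta} and \eqref{eq:head}. This proves \eqref{eq:nsp}.
\end{proof}

\begin{proof}[Proof of Main Theorem \ref{thm:generic}]
We work on the event of Theorem \ref{thm:nsp}, intersected with \eqref{eq:trace} for $\Psi=\Phi$. On this event $\tr\A(Z)\ge\frac34n\tr Z$ for all $Z\in\Ss_+$. The objective of \eqref{eq:nnls} is therefore coercive, and a minimizer exists.

Put $X=\Gamma^\sharp-\Gamma$. Since $\Gamma$ is feasible, $\nF{\A(X)}\le2\nF E$. Let $X_-$ be the negative part of $X$. From $-X\preceq\Gamma$ and Weyl's inequality we get $\lambda_j(X_-)\le\lambda_j(\Gamma)$. Also $\lambda_j(X_-)\le\lambda_j(X)$, and so
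\[
\tr X_-\le\sum_{j\le s}\lambda_j(X)+\sigma_s(\Gamma)_*.
\]
By \eqref{eq:trace} we have $\tr X\le\frac14\nn X+\nF{\A(X)}/\sqrt n$. Combining these two bounds with \eqref{eq:nsp} gives
\[
\nn X=\tr X+2\tr X_-\le\frac12\nn X+2\sigma_s(\Gamma)_*+C\frac{\sqrt s+\sqrt n}{n}\nF E.
\]
This is \eqref{eq:nuc}. Inserting it into \eqref{eq:small} and using $\beta^2\le\sqrt n$ gives \eqref{eq:fro}.
\end{proof}

The parameters of a general structure can be estimated from an orthonormal basis.

\begin{cor}\label{cor:basis}
Let $(B_k)$ be an orthonormal basis of $\Ss$ and let $v=\max\{1,\no{\sum_kB_k^2}\}$. Then $\beta^2\le Cv\log(ed)$. The conclusion of Theorem \ref{thm:generic} holds if $n^2\ge Cvs\log(ed)$ and $n\ge Cv^3\log^3(ed)$.
\end{cor}

\begin{proof}
A centered Gaussian $d_1\times d_2$ matrix $W$ satisfies \cite[Chapter 4]{Tropp}
\[
(\E\no W)^2\le C\max\{\no{\E WW^*},\no{\E W^*W}\}\log(d_1+d_2).
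\]
Apply this to $G$ and to the matrix with columns $B_kg$. For the latter, the two expectations are $\sum_kB_k^2$ and the identity. Finally, $w_s\le\sqrt s\beta$.
\end{proof}

For Toeplitz matrices, $\sum_kB_k^2$ is diagonal with entries $\sum_j(D-|i-j|)^{-1}\le2\log(eD)$. For the two-level Toeplitz matrices of a planar array it is the tensor product of two such matrices. Hence planar arrays admit ranks $s\lesssim n^2/\log^3(ed)$ once $n\gtrsim\log^9(ed)$.

\section{The Toeplitz Case}
\label{sec:toeplitz}

For Model \ref{mod:curve}, Corollary \ref{cor:basis} loses a logarithm. The loss comes from the short diagonals near the corners, and the same squared logarithm appears in \cite{CQXY}. We remove it with the dyadic (paraproduct) decomposition that is classical in the theory of Hankel operators \cite{Peller}.

\subsection{A Dyadic Estimate}

For $0\le l\le\log_2D$ let $I_l=[2^l,2^{l+1})\cap\{1,\dots,D\}$. For $v\in\C^D$ define the partial sums
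\[
v^{(l)}(t):=\sum_{1\le b\le D,\ b<2^{l+1}}v_be^{-2\pi\ii bt}.
\]
Kolmogorov's maximal inequality for lacunary partial sums \cite[Chapter XIII]{Zygmund} states that
\begin{equation}\label{eq:kolm}
\int_\T\max_l|v^{(l)}(t)|^2\,\mathrm dt\le C\|v\|_2^2.
\end{equation}

\begin{lem}\label{lem:dyadic}
Let $\varphi_l$ be random trigonometric polynomials with $\sum_l|\varphi_l(t)|^2\le12S(t)$. Assume that, for each $t$, $S(t)$ is a sum of the squared moduli of at most $q$ independent centered circular Gaussian variables of variance at most one. Define
\[
V:\C^D\to L^2(\T;\ell^2),\qquad Vv=(\varphi_lv^{(l)})_l.
\]
For every real $0<r\le D$ there is a decomposition $V=V'+V''$ with
\[
\no{V'}^2\le C\big(q+\log(D/r)\big)\quad\text{surely},\qquad\E\nF{V''}^2\le Cr.
\]
\end{lem}

\begin{proof}
Let $\tau=4(q+\log(D/r))$ and $\Omega=\{t:S(t)>\tau\}$. Put $V''=\mathbf 1_\Omega V$ and $V'=V-V''$. By \eqref{eq:kolm},
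\[
\|V'v\|^2\le12\tau\int_\T\max_l|v^{(l)}|^2\,\mathrm dt\le C\tau\|v\|_2^2.
\]
Evaluating $V''$ on the standard basis gives $\nF{V''}^2\le12D\int_\Omega S\,\mathrm dt$. For each $t$ we have $\E e^{S(t)/2}\le2^q$ and $S\mathbf 1_{\{S>\tau\}}\le4e^{S/2-\tau/4}$. Hence $\E\int_\Omega S\,\mathrm dt\le4\cdot2^qe^{-\tau/4}\le4r/D$.
\end{proof}

\subsection{The Parameters $w_s$ and $\beta$}

A Hermitian Toeplitz matrix can be written as $L+L^*$, where $L$ is lower triangular and carries half of the diagonal. Reversing the order of the rows of $L$ gives a Hankel matrix
\begin{equation}\label{eq:hankel}
H=(\zeta_{a+b-1})_{a,b=1}^D,\qquad\zeta_k=0\ \text{for }k>D,\qquad\nF H^2=\sum_kk|\zeta_k|^2.
\end{equation}

\begin{prop}\label{prop:width}
In Model \ref{mod:curve} we have $w_s\le C\sqrt{s\log(ed/s)}$ for $1\le s\le d$, and $\beta\le C\sqrt{\log(ed)}$.
\end{prop}

\begin{proof}
\emph{The bound on $w_s$.} Each block of $G$ has the law of $L+L^*$, where the coefficients $\zeta_k$ in \eqref{eq:hankel} are independent centered circular Gaussian variables with $\E|\zeta_k|^2\le1/k$. For the main diagonal, this is achieved by adding an independent imaginary part, which cancels in $L+L^*$.

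Let $P_l$ be the coordinate projection onto $I_l$, and put $Q_l=P_0+\dots+P_l$ and $Q_{-1}=0$. Since $H$ is symmetric,
\[
H=H_1+H_2^T,\qquad H_1=\sum_lP_lHQ_l,\qquad H_2=\sum_lP_lHQ_{l-1}.
\]
Set $r=s/N\le D$. The block $P_lHQ_l$ has at most $2^{2l+1}$ entries, each of variance at most $2^{-l}$. The part of $H_1$ with $2^l\le r$ therefore has expected squared Frobenius norm at most $4r$.

For the other scales define $\chi_l(t)=\sum_{k\in I_l}\zeta_ke^{2\pi\ii kt}$, with $\chi_l=0$ if $2^l>D$. For fixed $t$ these are independent circular Gaussian variables of variance at most one. If $a\in I_l$ and $1\le b<2^{l+1}$, then $2^l\le a+b-1<2^{l+2}$. Hence $(HQ_lv)_a$ is the $(a-1)$th Fourier coefficient of $(\chi_l+\chi_{l+1})v^{(l)}$.

By Bessel's inequality, the part of $H_1$ with $2^l>r$ is thus a contraction composed with the operator $V$ of Lemma \ref{lem:dyadic}. Here $\varphi_l=\chi_l+\chi_{l+1}$ for $2^l>r$ and $\varphi_l=0$ otherwise. We can take $S=\sum_{2^l>r}|\chi_l|^2$ and $q\le1+\log_2(D/r)$. The same argument applies to $H_2$, with $v^{(l-1)}$ in place of $v^{(l)}$.

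Each block of $G$ is therefore the sum of a matrix of operator norm at most $C\sqrt{\log(eD/r)}$ and a matrix of expected squared Frobenius norm at most $Cr$. Taking the direct sum over the $N$ blocks, we get
\[
G=G'+G'',\qquad\no{G'}\le C\sqrt{\log(ed/s)},\qquad\E\nF{G''}^2\le Cs.
\]
Now use $\|G\|_{(s)}\le\sqrt s\no{G'}+\nF{G''}$. The case $s=1$ also gives $\E\no G\le C\sqrt{\log(ed)}$.

\emph{The bound on $\beta$.} We start with a single block, so that $g\in\C^D$. Let $H$ be any matrix of the form \eqref{eq:hankel} with $\nF H\le1$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
|v^THg|^2\le\sum_{k\le D}\frac1k\Big|\sum_{a+b=k+1}v_ag_b\Big|^2
\le\sum_l2^{-l}\int_\T|v^{(l)}|^2|g^{(l)}|^2\,\mathrm dt.
\]
In the last step we used that $a,b<2^{l+1}$ when $k\in I_l$. Thus $\sup_H\|Hg\|_2\le\no V$, where now
\[
\varphi_l=2^{-l/2}g^{(l)}=\sum_{j\le l}2^{(j-l)/2}\chi_j,\qquad
\chi_j(t)=2^{-j/2}\sum_{b\in I_j}g_be^{-2\pi\ii bt}.
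\]
Young's inequality gives $\sum_l|\varphi_l|^2\le(1-2^{-1/2})^{-2}\sum_j|\chi_j|^2\le12\sum_j|\chi_j|^2$. Lemma \ref{lem:dyadic} with $r=1/N$ and $q\le1+\log_2D$ then yields
\[
\sup_H\|Hg\|_2\le C\sqrt{\log(ed)}+\xi,\qquad\E\xi^2\le C/N.
\]

Let $X=L+L^*$ be Hermitian Toeplitz, so that $\nF L\le\nF X$, and let $J$ be the reversal matrix. Then $\|Lg\|_2=\|Hg\|_2$. Since $L^T=JLJ$, we also have $\|L^*g\|_2=\|HJ\bar g\|_2$, and $J\bar g$ has the same law as $g$. It follows that the supremum of $\|Xg\|_2$ over $\nF X\le1$ obeys a bound of the same form.

For $N$ blocks, the supremum over $B_{\mathrm F}$ is the maximum of the $N$ suprema for the single blocks. The proof is completed by $\E\max_i\xi_i\le(\sum_i\E\xi_i^2)^{1/2}\le C$.
\end{proof}

\subsection{Proof of the Main Recovery Guarantee for Model \ref{mod:curve}}

\begin{proof}[Proof of Main Theorem \ref{thm:curve}]
By Proposition \ref{prop:width}, the conditions \eqref{eq:cond2} imply \eqref{eq:cond} and $s\le n^2$. Theorem \ref{thm:generic} then gives \eqref{eq:nuc2} and \eqref{eq:fro2}.

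If $\mu$ consists of at most $s$ atoms, then $\Gamma_\mu$ has rank at most $s$. For $E=0$ we obtain $\Gamma_{\mu^\sharp}=\Gamma_\mu$. Suppose that $\mu_i$ has $k<D$ atoms. Choose a nonzero $v\in\C^D$ such that $v^*f(t)$ vanishes exactly at these atoms. Then
\[
\int|v^*f|^2\,\mathrm d\mu_i^\sharp=\int|v^*f|^2\,\mathrm d\mu_i=0,
\]
so $\mu_i^\sharp$ is supported on the same $k$ points. The corresponding vectors $f(t)$ are linearly independent, and hence the weights agree as well.
\end{proof}

\subsection{Optimality of the Sparsity Level}

The following reduction to the known lower bound for sparse vectors shows that the first condition in \eqref{eq:cond2} cannot be weakened.

\begin{prop}\label{prop:lower}
Let $\Ss$ be as in Model \ref{mod:curve} and let $2\le s\le d$. Suppose that a linear map $\mathcal L:\Ss\to\R^M$ and an arbitrary decoder $\mathcal D$ satisfy
\[
\nn{\mathcal D(\mathcal L\Gamma)-\Gamma}\le K\sigma_s(\Gamma)_*\qquad\text{for all }\Gamma\in\Ss_+.
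\]
Then $M\ge c_Ks\log(ed/s)$, where $c_K>0$ depends only on $K$. In particular, if \eqref{eq:nuc2} holds for some matrix $\Phi$, then $n^2\ge cs\log(ed/s)$.
\end{prop}

\begin{proof}
The vectors $f(j/D)$, $0\le j<D$, are orthonormal. The measures on this grid therefore identify $\R^d$ with a subspace of $\Ss$. Under this identification the nuclear norm is the $\ell^1$-norm, nonnegative vectors lie in $\Ss_+$, and $\sigma_s(\cdot)_*$ is the best $s$-term approximation error $\sigma_s(\cdot)_1$.

Let $x\in\R^d$ lie in the kernel of $\mathcal L$. Its positive and negative parts give the same observation, so
\[
\|x\|_1\le K\big(\sigma_s(x_+)_1+\sigma_s(x_-)_1\big)\le K\sigma_s(x)_1.
\]
By \cite[Section 11.1]{FR}, an $M\times d$ matrix whose kernel satisfies $\|x\|_1\le K\sigma_{2k}(x)_1$ admits an $\ell^1$-instance optimal decoder of order $k$, and this forces $M\ge c_Kk\log(ed/k)$. Take $k=\lfloor s/2\rfloor$. For the last statement, note that $\A$ takes its values in a real space of dimension $n^2$.
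\end{proof}

\appendix[Chaining and Concentration Inequalities]

For a set $T$ in a normed space and $\alpha\in\{1,2\}$, let
\[
\gamma_\alpha(T,\|\cdot\|)=\inf\ \sup_{t\in T}\sum_{j\ge0}2^{j/\alpha}\operatorname{dist}(t,T_j).
\]
The infimum runs over subsets $T_j\subset T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. Up to absolute constants, $\gamma_\alpha$ is monotone in $T$ and subadditive in the norm. An $L$-Lipschitz map increases it by a factor of at most $L$.

Let $e_j(T,\|\cdot\|)$ be the infimum of the radii at which $2^{2^j}$ balls cover $T$. For $T\subset\Ss$ we have \cite[Chapter 2]{Talagrand}
\begin{align}
\gamma_\alpha(T,\|\cdot\|)&\le C\sum_{j\ge0}2^{j/\alpha}e_j(T,\|\cdot\|),\label{eq:dudley}\\
\gamma_2(T,\nF\cdot)&\le C\,\E\sup_{X\in T}|\langle G,X\rangle|.\label{eq:mm}
\end{align}
The Sudakov and dual Sudakov inequalities \cite[Section 3.3]{LT} state that
\[
e_j(T,\nF\cdot)\le C2^{-j/2}\E\sup_{X\in T}|\langle G,X\rangle|,\qquad
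e_j(B_{\mathrm F},\no\cdot)\le C2^{-j/2}\E\no G.
\]

Now let $\Psi\in\C^{m\times d}$ follow Model \ref{mod:phi}, let $\Psi_g$ be a standard complex Gaussian matrix of the same size, and let $u\ge1$. The results below are obtained from their real versions by treating real and imaginary parts as separate coordinates.

\emph{Chevet's inequality} \cite[Section 8.7]{Vershynin}. For bounded $U\subset\C^d$,
\begin{equation}\label{eq:chevet}
\E\sup_{z\in U}\|\Psi_gz\|_2\le C\Big(\E\sup_{z\in U}|\langle g,z\rangle|+\sqrt m\sup_{z\in U}\|z\|_2\Big).
\end{equation}

\emph{Talagrand's comparison inequality} \cite[Section 8.6]{Vershynin}. If a seminorm satisfies $\|A\|\le L\nF A$ for all $A$, then with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:comp}
\|\Psi\|\le C\big(\E\|\Psi_g\|+L\sqrt u\big).
\end{equation}

\emph{The Hanson--Wright inequality} \cite{RV}. For a fixed Hermitian $X$, with probability at least $1-2e^{-u}$,
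\[
|\tr(\Psi X\Psi^*)-m\tr X|\le C\big(\sqrt{mu}\nF X+u\no X\big).
\]
Chaining with mixed tails \cite[Theorem 3.5]{Dirksen} makes this uniform. If $0\in T\subset B_{\mathrm F}$, then with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:mixed}
\sup_{X\in T}|\tr(\Psi X\Psi^*)-m\tr X|
\le C\big(\sqrt m\,\gamma_2(T,\nF\cdot)+\gamma_1(T,\no\cdot)+\sqrt{mu}+u\big).
\end{equation}

\emph{Suprema of chaos processes} \cite[Theorem 3.1]{KMR}, applied to the operators $\Psi\mapsto\Psi Z$. For bounded $\Z\subset\C^{d\times p}$ put $\Delta=\gamma_2(\Z,\no\cdot)+\sqrt u\sup_{Z\in\Z}\no Z$. With probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:kmr}
\sup_{Z\in\Z}\big|\nF{\Psi Z}^2-m\nF Z^2\big|\le C\Delta\Big(\Delta+\sqrt m\sup_{Z\in\Z}\nF Z\Big).
\end{equation}

\end{document}
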